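# Jump Rate Estimation from a Single Embedded Sequence of a Piecewise-Deterministic Markov Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise-deterministic Markov process (PDMP) generates three sequences: pre-jump locations, post-jump locations and inter-jumping times. Any two of them determine the trajectory. We ask what each one alone reveals about a β-Hölder jump rate, for one-dimensional processes with downward jumps and an unknown transition kernel. The degrees of ill-posedness are 0, 1 and ∞. Pre-jump locations give the minimax rate $n^{-\beta/(2\beta+1)}$ of complete observation, and even the asymptotic variance of the complete-data kernel estimator. Post-jump locations give the minimax rate $n^{-\beta/(2\beta+3)}$, with an explicit efficient variance. Knowing a smooth transition kernel does not improve this rate. Inter-jumping times allow no polynomial rate when the kernel is smooth, even if it is known.

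**Keywords.** Piecewise-deterministic Markov process; Jump rate; Partial observation; Minimax rate; Central limit theorem; Local asymptotic normality

## 1 Introduction

### 1.1 Piecewise-deterministic Markov processes with downward jumps

We consider a PDMP [5] on $E=(0,\infty)$ or $E=\mathbb R$, started at a fixed point $Z_0=z_0$.

- The flow is $\Phi(t|x)=x+t$.
- The jump rate $\lambda\ge0$ is locally bounded and not integrable at $+\infty$.
- The transition kernel satisfies $Q((-\infty,y)|y)=1$.

After a time $S_n$, the process jumps from $Y_n=Z_{n-1}+S_n$ to a point $Z_n$ drawn from $Q(\cdot|Y_n)$. Under a flow with speed $\Delta>0$, the locations have the same law as under unit speed and rate $\lambda/\Delta$. Our results on locations therefore cover such flows too.

Set $G(u,v)=\exp(-\int_u^v\lambda)$. Given $Z_n=z$, the variable $Y_{n+1}$ has density $R(y|z)=\lambda(y)G(z,y)\mathbf 1_{\{y>z\}}$. The kernel $P$ of the chain $Z_n$ thus satisfies, for $u\le v$,
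$$P(\cdot|u)=\int_u^vR(y|u)Q(\cdot|y)\,dy+G(u,v)P(\cdot|v).\tag{1}$$
We write $\mu$ and $\mu^-$ for the invariant laws of $Z_n$ and $Y_n$, and for their densities.

### 1.2 Two canonical examples

Let the $\kappa_n$ be i.i.d. in $(0,1)$. In the *TCP model*, $E=(0,\infty)$, $\lambda(y)=y$ and $Z_n=\kappa_nY_n$. The classical version has a constant ratio.

In the *cell model*, $E=\mathbb R$, $\lambda(y)=e^y$ and $Z_n=Y_n+\log\kappa_n$. This is the log-size of a cell that grows exponentially and divides at a rate equal to its size.

### 1.3 Goal: estimation from one sequence

Azaïs and Denis [1] compare jump rate estimators whose numerators smooth the $Z_n$, the $Y_n$, or the pairs $(Z_n,S_{n+1})$. They trace several methods back to the formula
$$\lambda(y)=\frac{\mu^-(y)}{D(y)},\qquad D(y)=\mathbb P_\mu(Z_0<y\le Y_1)=\int_{z<y}G(z,y)\,\mu(dz).\tag{2}$$
All their estimators use data equivalent to the whole trajectory. We propose to compare the sequences themselves. *How well can $\lambda$ be estimated from only one of $Y_n$, $Z_n$ and $S_n$?* For a cell lineage, this means recording only the sizes at division, the sizes at birth, or the lifetimes.

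When $Q$ is unknown, one sequence does not give direct access to (2). Two other formulas replace it.

Call the step from $Y_n$ to $Y_{n+1}$ an *ascent* if $Y_n<Y_{n+1}$. Let $\mu^\uparrow$ be the density of $\mathbb P_\mu(Y_2\in\cdot\,,\,Y_1<Y_2)$. Since $Z_1<Y_1$, conditioning on $(Y_1,Z_1)$ gives
$$\mu^\uparrow(y)=\lambda(y)A(y),\qquad A(y)=\mathbb P_\mu(Y_1<y\le Y_2)=\mathbb E_\mu\big[\mathbf 1_{\{Y_1<y\}}G(Z_1,y)\big].\tag{3}$$

Next, set $p(v)=P((v,\infty)|v)$. A jump from below $v$ lands below $v$, so (1) gives
$$P((v,\infty)|u)=G(u,v)\,p(v),\qquad u\le v.\tag{4}$$
Hence $\lambda(u)$ is the logarithmic derivative in $u$ of a regression function of the post-jump chain.

Both formulas hold whatever $Q$ is. They require $A>0$ and $p>0$, which will follow from recurrence.

### 1.4 A commented state of the art

**Fujii (2013), Krell and Schmisser (2021), Azaïs and Denis (2025).** These papers [7, 13, 1] observe both sequences of locations and rely on (2). In [13], the rate $n^{-\beta/(2\beta+1)}$ is attained in $\mathbb L^2$ up to a logarithm, and is shown to be a lower bound. In [1], the kernel estimator is asymptotically normal with variance $\tau^2\lambda^2/\mu^-$, where $\tau^2=\int K^2$. The method of Azaïs and Muller-Gueudin [2] needs both $Z_n$ and $S_n$.

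**Krell (2016).** The estimator of [12] uses only the $Z_n$. It assumes that $Z_n$ is a known invertible function of $Y_n$, so that no information is missing.

**Doumic, Hoffmann, Reynaud-Bouret and Rivoirard (2012).** The upper bound $n^{-\beta/(2\beta+3)}$ appears in [6] for a different experiment: an i.i.d. sample from a stable size distribution, with known division into equal halves. The same exponent governs first derivatives in regression [17] and diffusion coefficients observed at low frequency [8].

**Cormier and Hû (2027).** In [4], only event times and types are observed, and posterior consistency is proved for a finite-dimensional parameter. Jumps are deterministic, so the path can be reconstructed for each parameter value.

To our knowledge, estimation from one sequence of locations with unknown $Q$ has not been studied.

Several of our tools are classical. Formula (3) is a Markov chain counterpart of the hazard identity under left truncation [14, 20], and we smooth it as in [15]. The correction (6) below is related to presmoothing in survival analysis [3] and to multiplicative bias correction [11]. For local polynomials and two-point lower bounds, see [18].

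### 1.5 Estimators of the jump rate

Fix $x\in E$, $\beta>0$ and $\ell=\lceil\beta\rceil$. The kernel $K$ is bounded and supported in $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j\le\ell$. Write $K_h=K(\cdot/h)/h$.

We observe the first $n+1$ terms of a sequence. Sums run over $1\le i\le n$ unless indicated otherwise, and undefined quantities are set to zero.

- **Complete data.** The benchmark is the estimator of [1],
$$\widehat\lambda^\diamond_h=\frac{\widehat\mu^-_h}{\widehat D},\qquad \widehat\mu^-_h=\frac1n\sum K_h(Y_{i+1}-x),\qquad \widehat D=\frac1n\sum\mathbf 1_{\{Z_i<x\le Y_{i+1}\}}.$$

- **Pre-jump locations.** Formula (3) leads to
$$\widehat\lambda^\uparrow_h=\frac1n\sum K_h(Y_{i+1}-x)\frac{\mathbf 1_{\{Y_i<Y_{i+1}\}}}{\widehat A(Y_{i+1})},\qquad \widehat A(y)=\frac1n\sum\mathbf 1_{\{Y_i<y\le Y_{i+1}\}}.\tag{5}$$
This estimator discards the descents. To recover them, we use a wider bandwidth $b$ and set
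$$\widehat\lambda^-_h=\widehat\mu^-_h\,\frac{\widehat\lambda^\uparrow_b}{\widehat\mu^-_b}.\tag{6}$$

- **Post-jump locations.** Let $U(t)=(1,t,\dots,t^\ell)^\top\mathbf 1_{\{|t|\le1\}}$, $t_i=(Z_i-x)/h$ and $B_i=\mathbf 1_{\{Z_{i+1}>x+h\}}$. Formula (4) leads to
$$\widehat\lambda^+_h=\frac{\widehat\theta_1}{h\widehat\theta_0},\qquad (\widehat\theta_0,\dots,\widehat\theta_\ell)=\arg\min_\theta\sum\big(B_i-\theta^\top U(t_i)\big)^2.\tag{7}$$

Let $\Gamma=\int UU^\top$, and let $k(t)$ be the coordinate of index 1 of $\Gamma^{-1}U(t)$, indices starting at 0. Set $\tau_+^2=\int k^2$. For $\beta\le2$, one has $k(t)=3t/2$ on $[-1,1]$ and $\tau_+^2=3/2$.

### 1.6 Contribution

Theorem 2.1 orders the three sequences by their minimax risks. Theorem 2.2 shows that (6) is asymptotically equivalent to the complete-data estimator. Theorem 2.3 gives the limit law of (7) and proves that its variance is optimal. Section 3 treats the examples, and Appendix A contains the proofs.

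## 2 Minimax rates and asymptotic normality

### 2.1 Model assumptions

Fix $c,L>0$, $\gamma\in(0,1)$, $r>2L/(1-\gamma)$ and $\delta\in(0,1]$ such that $I=[x-2\delta,x+2\delta]\subset E$. We write $\|\cdot\|_\beta$ for the Hölder norm on $I$, with the convention that $\beta=1$ means Lipschitz.

**Assumption 2.1.** There are a function $V:E\to[0,\infty)$ and a probability $\pi$ such that $V(z_0)\le L$, $PV\le\gamma V+L$, and $P(\cdot|z)\ge c\pi$ whenever $V(z)\le r$.

**Assumption 2.2.** One has $\|\lambda\|_\beta\le L$. On $I$, every $P(\cdot|z)$ has a density bounded by $L$, and $\lambda\ge c$, $\mu\ge c$.

Let $\mathfrak M$ be the class of pairs $(\lambda,Q)$ satisfying both assumptions. The kernel $Q$ need not have a density. A model is *interior* if it satisfies the assumptions with smaller $L,\gamma$ and larger $c$. Every model of $\mathfrak M$ becomes interior after a slight relaxation of the constants.

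The next conditions are used only for lower bounds with known $Q$. Here $H^2(\nu,\nu')=1-\int\sqrt{d\nu\,d\nu'}$ and $f(s|z)=R(z+s|z)$.

**Assumptions 2.3.**

**(Z)** $H(Q(\cdot|y),Q(\cdot|y'))\le C|y-y'|$ for $y,y'\in I$.

**(S)** The rate $\lambda$ is $C^\infty$. The kernel $Q$ has a density that is $C^\infty$ on $E^2$ and compactly supported in $z$ for each $y$. For every $j$, the following quantities are finite:
$$\sup_y\int|\partial_z^jQ(z|y)|\,dz,\qquad\sup_{y\ge x-\delta}\int|\partial_y^jQ(z|y)|\,dz,\qquad\sup_{z\le x+\delta}\int_0^\infty|\partial_z^jf(s|z)|\,ds.$$

### 2.2 Main results

For a class $\mathfrak N$ of models, set
$$\mathcal R_n^Y(\mathfrak N)=\inf_{T}\sup_{\mathfrak N}\mathbb E|T-\lambda(x)|,$$
where $T$ ranges over functions of $Y_1,\dots,Y_{n+1}$. Define $\mathcal R_n^Z$ and $\mathcal R_n^S$ likewise, and $\mathcal R_n^{\rm all}$ when all three sequences are observed.

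**Theorem 2.1.** *Let $(\lambda_0,Q_0)$ be interior. Let $\mathfrak M_0$ consist of the models of $\mathfrak M$ with $Q=Q_0$ and $\lambda=\lambda_0$ outside $I$. There are $c',C>0$ such that the following hold for large $n$.*

*(i) Pre-jump locations:*
$$c'n^{-\beta/(2\beta+1)}\le\mathcal R_n^{\rm all}(\mathfrak M_0)\le\mathcal R_n^Y(\mathfrak M)\le Cn^{-\beta/(2\beta+1)}.$$

*(ii) Post-jump locations:*
$$c'n^{-\beta/(2\beta+3)}\le\mathcal R_n^Z(\mathfrak M_0)\le\mathcal R_n^Z(\mathfrak M)\le Cn^{-\beta/(2\beta+3)},$$
*where the first inequality assumes that $Q_0$ satisfies (Z).*

*(iii) Inter-jumping times: if $(\lambda_0,Q_0)$ satisfies (S), then $n^\varepsilon\mathcal R_n^S(\mathfrak M_0)\to\infty$ for every $\varepsilon>0$.*

*The upper bounds are attained by (5) with $h=n^{-1/(2\beta+1)}$ and by (7) with $h=n^{-1/(2\beta+3)}$, both projected onto $[0,L]$.*

**Remark 2.1.** One might expect post-jump data to pose the deconvolution problem $\mu=\mu^-Q$, which gets harder as $Q$ gets smoother. By (ii), the dependence between consecutive observations limits the loss to one derivative.

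The next two results concern a fixed model of $\mathfrak M$ and a bandwidth $h=h_n\to0$.

**Theorem 2.2.** *Let $\alpha\in[1,\beta+1]$ satisfy $\|D\|_\alpha<\infty$; the value $\alpha=1$ always does. Take $b=n^{-1/(2\alpha+1)}$. Then*
$$\widehat\lambda^-_h=\big(1+O_{\mathbb P}(n^{-\alpha/(2\alpha+1)})\big)\,\widehat\lambda^\diamond_h,$$
*with a factor that does not depend on $h$. In particular, $\sqrt{nh}\,(\widehat\lambda^-_h-\widehat\lambda^\diamond_h)\to0$ in probability if $nh\to\infty$ and $h=o(b)$.*

*If $nh\to\infty$ and $nh^{2\min(\alpha,\beta)+1}\to0$, then*
$$\sqrt{nh}\,\big(\widehat\lambda^-_h-\lambda(x)\big)\xrightarrow{d}\mathcal N(0,\sigma_-^2(x)),\qquad\sigma_-^2(x)=\frac{\tau^2\lambda(x)^2}{\mu^-(x)}.$$
*The same limit holds for $\widehat\lambda_h^\uparrow$ with the variance multiplied by $D(x)/A(x)\ge1$.*

**Remark 2.2.** With $\alpha=1$, the equivalence covers all the bandwidths of the central limit theorem in [1]. With $\alpha>\beta$, it also covers the rate-optimal bandwidth.

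To state efficiency, put $K^+(t)=\int_t^1k$ on $[-1,1]$. This is the equivalent kernel of (7). Let $\psi\in C_c^\infty(-1,1)$, and let $\nu$ be a probability with $\nu\le CQ(\cdot|y)$ for all $y$ near $x$. Define
$$\psi_n(y)=\frac{\psi((y-x)/h)}{\sqrt{nh}},\qquad\lambda_n=\lambda+\psi_n',\qquad\lambda_nQ_n=\lambda Q+\psi_n'\nu.\tag{8}$$
If $nh^3\to\infty$, then $(\lambda_n,Q_n)$ is a model with downward jumps for large $n$. An estimator $T_n(Z_1,\dots,Z_{n+1})$ is *regular* if
$$\sqrt{nh^3}\Big(T_n-\int K^+(t)\lambda_n(x+ht)\,dt\Big)$$
converges to the same law under all the sequences (8).

**Theorem 2.3.** *Suppose that $\mu$ is continuous at $x$ and that $nh^3\to\infty$. Then $0<p(x)<1$. Set*
$$\sigma_+^2(x)=\frac{\tau_+^2\,(1-p(x))}{p(x)\,\mu(x)}.$$

*(i) If $nh^{2\beta+3}\to0$, then $\sqrt{nh^3}\,(\widehat\lambda_h^+-\lambda(x))\xrightarrow{d}\mathcal N(0,\sigma_+^2(x))$.*

*(ii) Suppose that $Q$ has a density that is continuous and positive on $\{z<y\}$. Then the limit law of every regular estimator has variance at least $\sigma_+^2(x)$. Under the condition of (i), $\widehat\lambda_h^+$ is regular.*

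**Remark 2.3.** Without a restriction on the jumps, post-jump locations do not identify $\lambda$. For bounded $\omega\ge0$, let $\widetilde\lambda=\lambda+\omega$ and $\widetilde\lambda\widetilde Q=\lambda Q+\omega P$. By (1),
$$\partial_y\big[\widetilde G(u,y)P(\cdot|y)\big]=-\widetilde G(u,y)\widetilde\lambda(y)\widetilde Q(\cdot|y).$$
Integrating over $y>u$ shows that both models have the same kernel $P$.

### 2.3 Sketch of the proof

In (6), the leading biases of $\widehat\lambda_b^\uparrow$ and $\widehat\mu_b^-$ cancel. Their quotient therefore estimates $1/D(x)$ at the rate set by the smoothness of $D$.

For post-jump data, a perturbation of $\lambda$ on a window of width $h$ acts on $P$ through its primitive. This costs a factor $h$. An exact formula for the perturbed kernel then gives the efficient constant.

For inter-jumping times, we compare two rapid oscillations in opposite phase. Averaging over the hidden post-jump location erases the phase to every polynomial order.

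## 3 Comparison in the TCP and cell models

### 3.1 Verification of the assumptions

In the TCP model, $V(z)=z$ gives $PV\le\mathbb E[\kappa](V+\sqrt{\pi/2})$. By (1), $P(\cdot|z)\ge e^{-r^2/2}P(\cdot|r)$ for $z\le r$. Assumption 2.1 therefore holds for any law of $\kappa$.

Suppose that $\kappa$ stays in a compact subset of $(0,1)$, a constant being allowed. Then $P(y|z)\le y\,\mathbb E[\kappa^{-2}]$. Each step can contract by a fixed factor, so $\mu$ charges every neighbourhood of 0 and $D>0$. The identities
$$\mu(y)=\mathbb E\big[\kappa^{-1}(\lambda D)(y/\kappa)\big],\qquad D'=\mu-\lambda D$$
show that $\mu>0$ and, by induction, that $\mu$ and $D$ are $C^\infty$. Thus Assumption 2.2 holds at every $x$, and one may take $\alpha=\beta+1$.

The map $y\mapsto\sqrt2e^{y/2}$ turns the locations of the cell model into those of a TCP model with ratio $\sqrt\kappa$. The same conclusions follow.

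Now let the square root of the density of $\kappa$ belong to $C_c^\infty(0,1)$. In the cell model, $Q$ is then a smooth translation family, and $f(s|z)=\exp(e^z)\exp(z+s-e^{z+s})$. Conditions (Z) and (S) hold, so **the three regimes of Theorem 2.1 occur in one model**.

### 3.2 Asymptotic variances

In the TCP model with constant ratio $\kappa$,
$$\sigma_-^2(x)=\frac{\tau^2x^2}{\kappa\mu(\kappa x)},\qquad\sigma_+^2(x)=\frac{\tau_+^2}{\mu(x)}\Big(e^{(\kappa^{-2}-1)x^2/2}-1\Big).$$
Post-jump data therefore carry a large constant where upward steps of $Z_n$ are rare.

With a uniform ratio, substitution gives $\mu(x)=\sqrt{2/\pi}\,e^{-x^2/2}$ and $D(x)=x\mu(x)$. Moreover $P(y|z)\le1/y$, so both parts of Theorem 2.3 apply. With $M(x)=e^{x^2/2}\int_x^\infty e^{-y^2/2}dy$, one has $p(x)=1-xM(x)$ and
$$\sigma_-^2(x)=\tau^2\sqrt{\frac\pi2}\,e^{x^2/2},\qquad\sigma_+^2(x)=\tau_+^2\sqrt{\frac\pi2}\,e^{x^2/2}\,\frac{xM(x)}{1-xM(x)}.$$

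## 4 Concluding remarks

If only one sequence can be recorded, it should be the pre-jump locations. They match the complete-data kernel estimator to first order, with no knowledge of the fragmentation law.

Our bandwidths depend on the smoothness, and adaptation is not addressed. For a known $Q$ that is neither deterministic nor covered by (Z), the post-jump rate remains to be determined. Theorem 2.1(iii) rules out polynomial rates, but does not decide when inter-jumping times identify $\lambda$.

## Appendix A. Proof of the main results

Throughout, $I_0=[x-\delta,x+\delta]$ and $W=[x-h,x+h]$ with $h\le\delta$. The σ-field $\mathcal F_i$ is generated by the first $i$ jumps. Constants in A.1 and in the upper risk bounds are uniform over $\mathfrak M$.

We use the martingale central limit theorem [10, Corollary 3.1] in the following form. If the increments of a martingale array are bounded by a null sequence and its bracket converges in probability to a constant, then it converges to the centred normal law with that variance.

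### A.1 Ergodic estimates

By Harris' theorem [9, Theorems 1.2 and 1.3], Assumption 2.1 gives a unique invariant law and constants $C$ and $\zeta<1$, depending only on $c,L,\gamma,r$, such that
$$|P^jg(z)-\mu(g)|\le C\|g\|_\infty(1+V(z))\zeta^j.\tag{9}$$
The drift condition also bounds $\mu(V)$ and $\sup_i\mathbb EV(Z_i)$.

Let $\xi_i=(Z_{i-1},Y_i,Z_i,Y_{i+1},Z_{i+1})$. Write $\Pi_ng=n^{-1}\sum g(\xi_i)$ and $\Pi g=\mathbb E_\mu g(\xi_1)$.

**Lemma A.1.**

*(a) $\mathbb E(\Pi_ng-\Pi g)^2\le C\|g\|_\infty^2/n$.*

*(b) If $|g(\xi_i)|\le\mathbf 1_W(Y_{i+1})$ or $|g(\xi_i)|\le\mathbf 1_W(Z_i)$, the bound improves to $Ch/n$.*

*(c) The variable $\eta_n=\sup_I|\widehat A-A|$ satisfies $\mathbb E\eta_n^2\le C(\log n)^2/n$.*

*Proof.* (a) For $j\ge i+2$, inequality (9) bounds $|\mathbb E[g(\xi_j)-\Pi g\mid\mathcal F_{i+1}]|$ by $C\|g\|_\infty(1+V(Z_{i+1}))\zeta^{j-i-2}$. Expand the square and sum.

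(b) Since $R\le L$ and $P\le L$ on $I$, we have $\mathbb E[|g(\xi_i)|\mid\mathcal F_{i-1}]\le2Lh$. Write $\widetilde g(Z_{i-1})=\mathbb E[g(\xi_i)\mid\mathcal F_{i-1}]$. The differences $g(\xi_i)-\widetilde g(Z_{i-1})$ have second moment at most $2Lh$ and are orthogonal at lags of two or more. It remains to apply (a) to $\widetilde g$, which is bounded by $2Lh$.

(c) We use a dyadic argument as in [16, Chapter 7]. The function $\widehat A$ is the difference of the left-continuous empirical distribution functions of $Y_i$ and of $\max(Y_i,Y_{i+1})$. Let $\widehat F$ be either of them. Its stationary counterpart $F$ is $2L$-Lipschitz on $I$.

Split $I$ into $2^j$ equal intervals. Apply (a) to signed sums of their indicators and average over the signs. The squared increments of $\widehat F-F$ over these intervals then have total expectation at most $C/n$.

At a dyadic point of level $m$, the value of $\widehat F-F$ is its value at the left end of $I$ plus at most one increment per level. Monotonicity handles the other points, so
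$$\big\|\sup_I|\widehat F-F|\big\|_{\mathbb L^2}\le C(m+1)n^{-1/2}+C2^{-m}.$$
Take $m=\lceil\log_2n\rceil$. ∎

**Lemma A.2.** *On $I_0$, the functions $D$, $A$ and $p$ are bounded below by a constant $c_1>0$. Moreover, $D$ is Lipschitz on $I$ and $p(x)<1$.*

*Proof.* The function $D(y)=\mathbb P_\mu(Z_0<y)-\mathbb P_\mu(Y_1<y)$ is Lipschitz on $I$ because $\mu,\mu^-\le L$ there. By (2), $D(y)\ge ce^{-4\delta L}(y-x+2\delta)$ on $I$. Hence $\mu$ and $\mu^-=\lambda D$ each give mass at least some $c_2>0$ to each side of $I_0$.

By (9), there is a fixed $j$ such that, for all $v\in I_0$,
$$\mathbb P_\mu(Z_0\le v<Z_j)\ge c_2^2/2,\qquad\mathbb P_\mu(Y_1<v\le Y_{j+1})\ge c_2^2/2.$$
Each event forces an upcrossing in one of $j$ steps. By stationarity, $\mathbb P_\mu(Z_0\le v<Z_1)$ and $A(v)$ are at least $c_2^2/(2j)$. The former is at most $p(v)$ by (4).

If $p(x)=1$, then (1) makes $(x,\infty)$ absorbing. This contradicts (9), since $\mu((-\infty,x))>0$. ∎

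### A.2 Pre-jump locations

**Upper bound in Theorem 2.1(i).** Write $\mathcal K_hg=\int K_h(y-x)g(y)\,dy$. Let $\widetilde\lambda_h$ be (5) with $A$ in place of $\widehat A$. By (3), its stationary mean is $\mathcal K_h\lambda$. Lemmas A.1(b) and A.2 give $\mathbb E(\widetilde\lambda_h-\mathcal K_h\lambda)^2\le C/(nh)$.

On $\Omega=\{\eta_n\le c_1/2\}$,
$$|\widehat\lambda_h^\uparrow-\widetilde\lambda_h|\le C\eta_n\,\frac1n\sum|K_h(Y_{i+1}-x)|.\tag{10}$$
The last average is bounded in $\mathbb L^2$ when $nh\ge1$. Therefore
$$\mathbb E\big[|\widehat\lambda_h^\uparrow-\mathcal K_h\lambda|\mathbf 1_\Omega\big]\le\frac C{\sqrt{nh}}+\frac{C\log n}{\sqrt n},\qquad\mathbb P(\Omega^c)\le\frac{C(\log n)^2}n.\tag{11}$$
Since $|\mathcal K_h\lambda-\lambda(x)|\le Ch^\beta$, the bound follows after projection onto $[0,L]$.

**Proof of Theorem 2.2.** Let $T_\lambda$ and $T_D$ be the Taylor polynomials at $x$ of $\lambda$ and $D-D(x)$, of the largest degrees below $\beta$ and $\alpha$ respectively. Since $|D(y)-D(x)|\le C|y-x|$,
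$$\lambda(y)\big(D(y)-D(x)\big)=T_\lambda(y)T_D(y)+O\big(|y-x|^\alpha+|y-x|^{\beta+1}\big).$$
The polynomial $T_\lambda T_D$ vanishes at $x$. The kernel annihilates degrees $1,\dots,\ell$, and $\ell+1\ge\beta+1\ge\alpha$. Hence
$$\mathcal K_b(\lambda D)=D(x)\mathcal K_b\lambda+O(b^\alpha).$$

As $(nb)^{-1/2}=b^\alpha$, inequality (11) and Lemma A.1 give
$$\widehat\lambda_b^\uparrow=\mathcal K_b\lambda+O_{\mathbb P}(b^\alpha),\qquad\widehat\mu_b^-=D(x)\mathcal K_b\lambda+O_{\mathbb P}(b^\alpha),\qquad\widehat D=D(x)+O_{\mathbb P}(n^{-1/2}).$$
Thus $\widehat D\widehat\lambda_b^\uparrow/\widehat\mu_b^-=1+O_{\mathbb P}(b^\alpha)$, which is the announced factor. The equivalence follows from $\sqrt{nh}\,b^\alpha=\sqrt{h/b}$ and $\widehat\lambda_h^\diamond=O_{\mathbb P}(1)$.

For the limit law, note that $\mathbb E[K_h(Y_{i+1}-x)\mid\mathcal F_i]$ is a uniformly bounded function of $Z_i$. By Lemma A.1(a),
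$$\sqrt{nh}\,(\widehat\mu_h^--\mathcal K_h\mu^-)=\sqrt{h/n}\sum\big(K_h(Y_{i+1}-x)-\mathbb E[K_h(Y_{i+1}-x)\mid\mathcal F_i]\big)+O_{\mathbb P}(\sqrt h).$$
The increments are $O((nh)^{-1/2})$. The bracket is
$$\frac1n\sum\int K(t)^2R(x+ht|Z_i)\,dt+O(h),$$
which tends to $\tau^2\mu^-(x)$ by Lemma A.1(a). The bias of $\mathcal K_h\mu^-$ is $O(h^{\min(\alpha,\beta)})$. So $\widehat\lambda_h^\diamond$, and with it $\widehat\lambda_h^-$, is asymptotically normal with variance $\tau^2\mu^-(x)/D(x)^2=\sigma_-^2(x)$.

The same argument applies to $\widetilde\lambda_h$, with limit bracket $\tau^2\lambda(x)/A(x)$ by (3). Inequality (10) transfers the result to $\widehat\lambda_h^\uparrow$, since $\sqrt h\log n\to0$. Finally, $A\le D$ because $Z_1<Y_1$. ∎

### A.3 Post-jump locations

**Upper bound in Theorem 2.1(ii).** By (4), on $\{Z_i\in W\}$ we have $\mathbb E[B_i\mid\mathcal F_i]=m_h(Z_i)$, where
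$$m_h(u)=p_h\exp\Big(\int_x^u\lambda\Big),\qquad p_h=P((x+h,\infty)|x)\ge c_1e^{-L}.$$
The norms $\|m_h\|_{\beta+1}$ are bounded, and $p_h\to p(x)$ as $h\to0$.

Put $\theta_j=h^jm_h^{(j)}(x)/j!$, so that $\theta_0=p_h$ and $\theta_1=h\lambda(x)\theta_0$. The normal equations read $\Gamma_n(\widehat\theta-\theta)=M_n+e_n$, where
$$\Gamma_n=\frac1{nh}\sum U(t_i)U(t_i)^\top,\qquad M_n=\frac1{nh}\sum U(t_i)\big(B_i-m_h(Z_i)\big),$$
and $|e_n|\le Ch^{\beta+1}(\Gamma_n)_{00}$ by Taylor's formula.

Orthogonality of martingale increments gives $\mathbb E|M_n|^2\le C/(nh)$. By Lemma A.1(b), $\Gamma_n$ is within $C(nh)^{-1/2}$ in $\mathbb L^2$ of $\int U(t)U(t)^\top\mu(x+ht)\,dt$. This matrix lies between $c\Gamma$ and $L\Gamma$.

Hence, for small $h$ and outside an event of probability at most $C/(nh)$, both $\Gamma_n$ and its inverse are bounded and $\widehat\theta_0\ge p_h/2$. There,
$$\widehat\lambda_h^+-\lambda(x)=\frac{(\widehat\theta_1-\theta_1)-h\lambda(x)(\widehat\theta_0-\theta_0)}{h\widehat\theta_0}.\tag{12}$$
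The projected estimator thus has risk at most $C(h^\beta+(nh^3)^{-1/2}+(nh)^{-1})$, as required.

**Proof of Theorem 2.3(i).** Now $\Gamma_n\to\mu(x)\Gamma$, $\widehat\theta_0\to p(x)$ and $\sqrt{nh}\,e_n\to0$ in probability. By (12),
$$\sqrt{nh^3}\,\big(\widehat\lambda_h^+-\lambda(x)\big)=\frac1{p(x)\mu(x)\sqrt{nh}}\sum k(t_i)\big(B_i-m_h(Z_i)\big)+o_{\mathbb P}(1).\tag{13}$$
The increments are $O((nh)^{-1/2})$. By Lemma A.1(b), the bracket tends to
$$\frac{\tau_+^2\mu(x)p(x)(1-p(x))}{p(x)^2\mu(x)^2}=\sigma_+^2(x).\qquad∎$$

### A.4 Efficiency

We prove Theorem 2.3(ii). Fix $\psi$ and $\nu$ as in (8). Put $\varepsilon=(nh)^{-1/2}$ and $w=1-e^{-\psi_n}$.

**The perturbed kernel.** By definition,
$$P_n(\cdot|u)=e^{\psi_n(u)}\int_u^\infty G(u,y)\big[(1-w(y))\lambda(y)Q(\cdot|y)+w'(y)\nu\big]\,dy.$$
Integrating the second term by parts gives
$$P_n(\cdot|u)-P(\cdot|u)=(e^{\psi_n(u)}-1)\big(P(\cdot|u)-\nu\big)+e^{\psi_n(u)}\int_Ww(y)R(y|u)\big(\nu-Q(\cdot|y)\big)\,dy.\tag{14}$$

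Since $\nu\le CQ(\cdot|y)$ near $x$ and $\lambda\ge c$, the density $d_u=d\nu/dP(\cdot|u)$ is uniformly bounded for $u$ near $x$. For all $u\le x+h$, equation (1) then gives
$$\Big(\int_WR(y|u)\,dy\Big)\nu\le Ch\,G(u,x+h)P(\cdot|x+h)\le Ch\,P(\cdot|u).$$
Define
$$q_h(u,z)=\frac{\int_WR(y|u)Q(z|y)\,dy}{P(z|u)}=\mathbb P(Y_1\in W\mid Z_0=u,Z_1=z),$$
with $q_h=0$ if the denominator is 0 or ∞. Equation (14) becomes
$$\frac{P_n(z|u)}{P(z|u)}=1+\psi_n(u)(1-d_u(z))+\rho_n(u,z),\qquad|\rho_n|\le C\varepsilon\big(\varepsilon\mathbf 1_W(u)+h+q_h\big).$$
Both correction terms are $O(\varepsilon)$ and centred under $P(\cdot|u)$.

**The remainder.** We have
$$\mathbb E_\mu q_h^2=\mathbb E_\mu\big[\mathbf 1_W(Y_1)q_h(Z_0,Z_1)\big]\le2Lh\Big(\iint q_h(u,z)Q(z|x)\,dz\,\mu(du)+\sup_{y\in W}\|Q(\cdot|y)-Q(\cdot|x)\|_{\mathbb L^1}\Big).$$
The first term in parentheses vanishes by dominated convergence, because $q_h\to0$ pointwise. The second vanishes by Scheffé's lemma. Using (9) and $n\varepsilon^2=1/h$,
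$$\sum_{i=0}^n\mathbb E\rho_n(Z_i,Z_{i+1})^2\le C\big(\varepsilon^2+h+h^{-1}\mathbb E_\mu q_h^2\big)\to0.$$

**Local asymptotic normality.** Let $\chi^2=\int d_x\,d\nu-1$. It is positive, since $\nu$ is carried by $(-\infty,x)$ and $p(x)>0$. By (1), as $u\to x$,
$$\int|d_u-d_x|\,d\nu=\int d_ud_x\,|P(z|x)-P(z|u)|\,dz\to0.$$

Consider the martingale $\Xi_n=\sum\psi_n(Z_i)(1-d_{Z_i}(Z_{i+1}))$. By Lemma A.1(b), its bracket and its sum of squared increments both tend to $\iota=\mu(x)\chi^2\int\psi^2$. Expanding the logarithm, the log-likelihood ratio for the direction $t\psi$, $t\in\mathbb R$, is
$$t\,\Xi_n-t^2\iota/2+o_{\mathbb P}(1),\qquad\Xi_n\xrightarrow{d}\mathcal N(0,\iota).$$
In this direction the target, multiplied by $\sqrt{nh^3}$, moves by $t\int K^+\psi'=t\int k\psi$.

By the convolution theorem [19, Theorem 3.11.2], the limit law of a regular estimator is $\mathcal N(0,(\int k\psi)^2/\iota)$ convolved with a probability. Its variance is therefore at least
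$$\frac{(\int k\psi)^2}{\mu(x)\,\chi^2\int\psi^2}.\tag{15}$$

**Least favourable directions.** Let $O$ be a relatively compact Borel subset of $E\cap(-\infty,x)$ on which the density $P(\cdot|x)$ is bounded. Take for $\nu$ the law $P(\cdot|x)$ conditioned on $O$. This choice is admissible because $Q$ is continuous and positive.

It gives $\chi^2=1/P(O|x)-1$, which can be made arbitrarily close to $p(x)/(1-p(x))$. Letting also $\psi\to k$ in $\mathbb L^2$, the bound (15) tends to $\sigma_+^2(x)$.

**Regularity of (7).** The kernel $K^+$ has integral 1 and vanishing moments of orders $1,\dots,\ell-1$. So $\int K^+(t)\lambda(x+ht)\,dt=\lambda(x)+O(h^\beta)$, and this difference is negligible in (13).

Since $\nu((x,\infty))=0$, the conditional covariance of $B_i$ and $1-d_{Z_i}(Z_{i+1})$ equals $m_h(Z_i)$ on $\{Z_i\in W\}$. Hence (13) and $\Xi_n$ are jointly asymptotically normal, with covariance $\int k\psi$. By Le Cam's third lemma, passing to (8) shifts the limit of (13) by this covariance. This equals the shift of the target. ∎

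### A.5 Lower bounds

**Admissible perturbations.** Let $g$ be smooth and supported in $I_0$. The model $(\lambda_0+g',Q_0)$ has
$$R_g(y|u)=R(y|u)\Big(1+\frac{g'(y)}{\lambda_0(y)}\Big)e^{g(u)-g(y)}.\tag{16}$$
The functions used below satisfy $\|g'\|_\beta\le Ca$, $\|g'\|_\infty\le Cah^\beta$ and $\|g\|_\infty\le Cah^{\beta+1}$, where $a$ is a small constant. Thus $dP_g/dP\to1$ uniformly as $h\to0$.

Since the base model is interior, Assumption 2.1, the conditions on $\lambda$ and the upper bound on the transition density persist. For every $j$, inequality (9) gives
$$\|\mu_g-\mu\|_{\rm TV}\le C\zeta^j+j\sup_u\|P_g(\cdot|u)-P(\cdot|u)\|_{\rm TV},$$
so this distance tends to 0. On $I$, it follows that
$$\mu_g=\mu_gP_g\ge(1-o(1))\big(\mu-2L\|\mu_g-\mu\|_{\rm TV}\big)\ge c$$
for small $h$. The perturbed models therefore belong to $\mathfrak M_0$.

**Two standard inequalities.** For two models with observation laws $\mathbb P$ and $\mathbb P'$, the maximal risk of any estimator is at least
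$$\tfrac12|\lambda(x)-\lambda^{*}(x)|\,\big(1-\|\mathbb P-\mathbb P'\|_{\rm TV}\big),\tag{17}$$
where $\lambda$ and $\lambda^*$ are their jump rates. Recall also that $\|\mathbb P-\mathbb P'\|_{\rm TV}\le\sqrt2H(\mathbb P,\mathbb P')$.

For Markov observations, let $\eta(u)$ be the squared Hellinger distance between the two one-step laws from $u$. Adding one step lowers the affinity by $\int\eta(Z_i)\sqrt{d\mathbb P_i\,d\mathbb P_i'}$, where $\mathbb P_i$ and $\mathbb P_i'$ are the laws up to step $i$. By the arithmetic–geometric mean inequality,
$$H^2(\mathbb P,\mathbb P')\le\tfrac12\sum_{i=0}^n(\mathbb E+\mathbb E')\,\eta(Z_i).\tag{18}$$

#### A.5.1 Complete observation

Take $g(y)=ah^{\beta+1}\psi((y-x)/h)$, with $\psi\in C_c^\infty(-1,1)$ and $\psi'(0)=1$. The two rates differ by $ah^\beta$ at $x$. The kernel $Q_0$ is common to both models, so (16) gives
$$\eta(u)\le C\big(h\|g'\|_\infty^2+\|g\|_\infty^2\big)\le Ca^2h^{2\beta+1}.$$
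With $h=n^{-1/(2\beta+1)}$ and $a$ small, (17) and (18) complete the proof of Theorem 2.1(i).

#### A.5.2 Post-jump locations

Keep the same $g$ and put $\varepsilon=\|g\|_\infty$. Let $\Lambda$ be a primitive of $\lambda_0$, and $\Lambda_g=\Lambda+g$. Both have slope at least $c$ on $I$. We bound $\eta(u)=H^2(P(\cdot|u),P_g(\cdot|u))$ in three cases.

*Case $u\ge x+h$.* The two laws coincide.

*Case $u\le x-h$.* Let $Y$ and $Y'$ be the first points at which $\Lambda-\Lambda(u)$ and $\Lambda_g-\Lambda_g(u)$ reach a common standard exponential variable. They coincide unless both lie in $W$. That event has probability at most $2Lh$, and on it $|Y-Y'|\le\varepsilon/c$. By joint convexity of $H^2$ and (Z),
$$\eta(u)\le\mathbb EH^2\big(Q_0(\cdot|Y),Q_0(\cdot|Y')\big)\le Ch\varepsilon^2.$$

*Case $u\in W$.* Let $v=x+2\delta$, $G=G(u,v)$ and $G'=Ge^{g(u)}$. These two numbers lie in a fixed compact subset of $(0,1)$ and differ by $O(\varepsilon)$. By (1),
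$$P(\cdot|u)=(1-G)\,\mathbb EQ_0(\cdot|Y)+GP(\cdot|v),\qquad P_g(\cdot|u)=(1-G')\,\mathbb EQ_0(\cdot|Y')+G'P(\cdot|v).$$
Here $Y,Y'\in[u,v]$ are defined from a common uniform variable $\mathcal U$ by
$$\Lambda(Y)=\Lambda(u)-\log\big(1-(1-G)\mathcal U\big),\qquad\Lambda_g(Y')=\Lambda_g(u)-\log\big(1-(1-G')\mathcal U\big).$$
Thus $|Y-Y'|\le C\varepsilon$. Changing the mixture weights costs $O(\varepsilon)$ in Hellinger distance. By (Z), so does changing the first component. Hence $\eta(u)\le C\varepsilon^2$.

Under both models, $Z_i\in W$ has probability at most $2Lh$ for $i\ge1$. Inequality (18) gives
$$H^2(\mathbb P,\mathbb P')\le C(1+nh)\varepsilon^2\le Ca^2nh^{2\beta+3}.$$
With $h=n^{-1/(2\beta+3)}$ and $a$ small, (17) completes the proof of Theorem 2.1(ii).

#### A.5.3 Inter-jumping times

Let $\phi$ be smooth and supported in the interior of $I_0$, with $\phi(x)=1$. We compare the rates $\lambda_\pm=\lambda_0\pm g'$, where
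$$g(y)=ah^{\beta+1}\phi(y)\sin\frac{y-x}h.$$
They differ by $2ah^\beta$ at $x$.

**Separating the phase.** Set
$$\omega_0(y,\vartheta)=ah^{\beta+1}\phi(y)\sin\vartheta,\qquad\omega_1(y,\vartheta)=ah^\beta\,\frac{\phi(y)\cos\vartheta+h\phi'(y)\sin\vartheta}{\lambda_0(y)},$$
both being zero for $y\notin I_0$, and
$$F(z,s,\vartheta)=\big(1+\omega_1(z+s,\vartheta+s/h)\big)\exp\big(\omega_0(z,\vartheta)-\omega_0(z+s,\vartheta+s/h)\big).$$
With $\vartheta_z=(z-x)/h$, equation (16) reads
$$f_+(s|z)=f(s|z)F(z,s,\vartheta_z),\qquad f_-(s|z)=f(s|z)F(z,s,\vartheta_z+\pi).$$

All derivatives of $F$ in $(z,\vartheta)$ are bounded uniformly in $z$, $s$, $\vartheta$ and $h\le1$. Its Fourier series $\sum_mF_m(z,s)e^{im\vartheta}$ therefore converges uniformly, and $|\partial_z^jF_m|\le C_j$. For $m\ne0$, the coefficient $F_m$ vanishes outside
$$\mathcal D=\{(z,s):z\le x+\delta,\ z+s\ge x-\delta\}.$$

**One step.** Given $Y_i=y$, let $\mathsf k_\pm(s,z'|y)$ be the density of $(S_{i+1},Z_{i+1})$ under $\lambda_\pm$. Put $J=Q_0(z|y)f(s|z)Q_0(z'|z+s)$. The even harmonics cancel, leaving
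$$\mathsf k_+-\mathsf k_-=2\sum_{m\text{ odd}}\int J\,F_m\,e^{im(z-x)/h}\,dz.$$
The function $J$ is smooth and compactly supported in $z$. Integrating by parts $N\ge2$ times,
$$\iint|\mathsf k_+-\mathsf k_-|\,ds\,dz'\le C_N\sum_{m\text{ odd}}\frac{h^N}{|m|^N}\sum_{j\le N}\iint_{\mathcal D}\int|\partial_z^jJ|\,dz'\,ds\,dz\le C_N'h^N.\tag{19}$$
For the last inequality, apply Leibniz's rule and integrate in the order $z'$, $s$, $z$, using the three bounds in (S). The result is uniform in $y$.

**The whole sequence.** Let $\mathbb P^{(j)}$ be the law of $(S_1,\dots,S_{n+1})$ when the first $j$ waiting times are generated with $\lambda_+$ and the others with $\lambda_-$.

For $1\le j\le n$, the constructions of $\mathbb P^{(j)}$ and $\mathbb P^{(j+1)}$ give the same law to $(S_1,\dots,S_j,Y_j)$. They then draw $(S_{j+1},Z_{j+1})$ from $\mathsf k_-$ and $\mathsf k_+$ respectively, and continue from $Z_{j+1}$ by the same rule. By (19), their total variation distance is at most $C_N'h^N$. For $j=0$, it is at most $Ch^\beta$ by (16). Summing over $j$,
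$$\|\mathbb P^{(n+1)}-\mathbb P^{(0)}\|_{\rm TV}\le Ch^\beta+C_N'nh^N.$$

This tends to 0 for $h=n^{-2/N}$. By (17), $\mathcal R_n^S(\mathfrak M_0)\ge\frac a2n^{-2\beta/N}$ for large $n$. Since $N$ is arbitrary, Theorem 2.1(iii) follows. ∎
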